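# Exact Limits on the Inter-Event Time of Deterministic Consensus Protocols over Jointly Connected Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rarely linear agents can broadcast and still reach consensus on every jointly connected network whose links last at least $\tau$. All deterministic protocols are considered, under a common clock, exact models, and instantaneous delivery. For stabilizable homogeneous agents whose rightmost eigenvalues lie on the imaginary axis, the largest achievable minimum inter-event time is exactly $\tau$ if links cannot be sensed. It is exactly $2\tau$ if links are sensed but neighbors are not identified. With identified neighbors, it is unlimited on undirected networks and remains $2\tau$ on directed networks, where only incoming links are sensed. The value $2\tau$ is attained, with exponential convergence, by a protocol that signals through silence and knows neither the network size $N$ nor the connectivity period $T$. The same values hold for heterogeneous followers tracking a leader that they cannot sense directly, except that $2\tau$ falls to $\tau$ when the leader is exponentially unstable. Finally, without neighbor identities, informing all followers takes order $N^2T/\tau$ broadcasts in the worst case, as it does under periodic sampling.

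## I. Introduction

Event-triggered coordination is meant to save communication [1], [2]. Its basic guarantee is the exclusion of Zeno behavior, but hardware requires more: a known time $h>0$ must separate any two broadcasts of an agent. On fixed graphs, such a minimum inter-event time can be designed [3], and it can be made arbitrarily long by lowering the gains [4].

Many networks are not fixed, and are connected only jointly, over intervals of some length $T$ [5]. With continuous communication, state consensus and output regulation on such networks were obtained in [6]–[8], and leader-following was recently extended to mildly unstable systems [9]. Event-triggered designs appear in [10]–[12]. In particular, Cheng, Wang, and Li [12] gave protocols for homogeneous and heterogeneous linear agents that need no knowledge of the topology or of the switching rule. Their agents, however, broadcast whenever an incident link changes, and their inter-event times are bounded away from zero only on finite horizons. One would like to know whether a better triggering rule could free the broadcasts from the pace of the switching. The analysis of particular rules cannot settle this.

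The closest results on limits come from distributed computing. Casteigts et al. [13] spread a message over recurrent links with finitely many transmissions by remembering which neighbors are informed. Dutta et al. [14] and Ahmadi et al. [15] bound from below the time and the number of broadcasts needed to forward many tokens. Their networks are connected in every round, and their senders do not know the current neighbors. These works do not treat a minimum inter-event time.

In this paper, we find the largest minimum inter-event time $h^*$ with which a deterministic protocol can succeed for all $N$ and $T$, when each link lasts at least $\tau$. As in [12], the agents share a clock, know their models, and receive messages without delay. The answer is Table I, where $\alpha$ is the largest real part of an eigenvalue of the dynamics to be agreed on.

**Table I. The value of $h^*$.**

| What an agent senses about its incoming links | Networks | $\alpha=0$ | $\alpha>0$ |
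|---|---|---|---|
| nothing | undirected or directed | $\tau$ | $\tau$ |
| their appearance and disappearance (ports) | undirected or directed | $2\tau$ | $\tau$ |
| the identities of the neighbors | directed | $2\tau$ | $\tau$ |
| the identities of the neighbors | undirected | $\infty$ | $\infty$ |

The column $\alpha=0$ is proved both for leaderless state consensus and for tracking a leader that the followers cannot sense directly. The column $\alpha>0$ is proved for the tracking problem. The entries are unchanged if, as in [12], all switching instants are at least $\tau$ apart, with one possible exception: ports on undirected networks with $\alpha>0$.

The main contributions are the following.

1. We show that no protocol using ports, which is all that [12] uses, can exceed $2\tau$. This holds even with unlimited memory, signed messages of any length, and knowledge of $N$ and $T$.
2. We attain $2\tau$ without knowledge of $N$ or $T$. At this rate a link may come and go while an agent is silent, so the protocol makes silence carry the information.
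3. We show that beyond $\tau$ the network can hold a follower to an arbitrarily small bit rate, which yields the column $\alpha>0$.
4. We show that, in the worst-case number of broadcasts needed to inform all followers, deterministic triggering with ports gains at most a constant factor over periodic sampling.

Section II treats homogeneous agents and Section III treats heterogeneous ones. Section IV counts broadcasts. Examples and conclusions follow in Sections V and VI.

## II. State Consensus of Homogeneous Multi-Agent Systems

### A. Problem Formulation

Consider $N$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad i=1,\dots,N. \tag{1}$$
Write $\alpha(A)$ for the largest real part of an eigenvalue of $A$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $\alpha(A)=0$.

This includes chains of integrators. It also includes the neutrally stable agents of [12], apart from Hurwitz ones, which need no communication.

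A *network* is a right-continuous, piecewise constant digraph on $\{1,\dots,N\}$, defined for $t\ge0$. A link $(j,i)$ means that $i$ can hear $j$. The network is *undirected* if it is symmetric at all times. The class of *directed* networks carries no such restriction.

**Assumption 2.** Whenever a link appears, including at time $0$, it stays for at least $\tau$. The union graph over every interval $[t,t+T)$ is strongly connected.

A network has a *common dwell time* if all its switching instants are at least $\tau$ apart. The networks of [12] are undirected and of this kind.

We distinguish three kinds of link information. As in [12], sensing a link is not counted as communication.

- *None.* An agent observes only the messages that reach it.
- *Ports.* Each time an incoming link appears, it receives the agent's next unused port number, with ties ordered by the network. The agent sees its ports open and close, and sees on which port each message arrives.
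- *Identities.* An agent always knows the indices of its current in-neighbors and the sender of each message.

A message may contain its sender's index. Identities therefore differ from ports only in that a neighbor is recognized before it speaks.

The *history* of an agent consists of the clock, its own state measurements, its link observations, and the messages it has received. A *protocol* gives each agent a deterministic causal rule that maps its history to its input, its broadcast instants, and the contents of its messages. A broadcast by $j$ at time $t$ reaches at once every $i$ for which $(j,i)$ is present. Immediate replies are allowed: broadcasts at one instant occur in successive steps, each depending only on earlier steps. We require executions to be well defined, and each rule to make finitely many broadcasts in bounded time along any history.

A protocol has *minimum inter-event time* (MIET) $h$ if, along any history, two broadcasts of one agent are at least $h$ apart. Requiring this along any history loses nothing. If it holds only in actual executions, one may disable each transmitter for time $h$ after every broadcast without changing those executions.

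A protocol is *completely distributed* if it uses no prior knowledge of $N$, $T$, or the graphs. It may use $\tau$.

**Problem 1.** Ensure that $x_i-x_j\to0$ for all $i,j$ and all initial states, and that $x_i(t)-e^{At}a\to0$ whenever all initial states equal $a$.

The second requirement only excludes trivial solutions, such as stabilizing every agent to the origin.

### B. Protocols That Attain the Limits

The agents will agree on one of their initial states, selected through a binary code. For $v\in\mathbf R^n$, let $\mu=\lfloor\|v\|_\infty\rfloor+1$. The infinite string $\kappa(v)$ consists of $\mu$ ones, a zero, and then the interleaved binary digits of the $n$ numbers $(v^{(c)}+\mu)/(2\mu)$, taking terminating expansions where possible.

Let $\operatorname{dec}$ invert this formula on every string that begins with one or more ones followed by a zero, and let it be $0$ on other strings. Then $\operatorname{dec}\kappa(v)=v$. If $\sigma$ agrees with $\kappa(v)$ in its first $k\ge\mu+1$ places, then
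$$\|\operatorname{dec}\sigma-v\|_\infty\le 2\mu\,2^{-\lfloor (k-\mu-1)/n\rfloor}. \tag{2}$$

Agent $i$ starts with the string $\kappa_i=\kappa(x_i(0))$ and maintains a string $\sigma_i(t)$, initially $\kappa_i$. It applies
$$u_i=G\big(x_i-e^{At}v_i\big),\qquad v_i=\operatorname{dec}\sigma_i, \tag{3}$$
where $A+BG$ is Hurwitz. Let $\kappa^*$ be the lexicographically largest $\kappa_i$. Each protocol below drives all $\sigma_i$ to $\kappa^*$.

**Protocol 1 (no link information).** At every multiple of $\tau$, broadcast $\sigma_i$. Then replace it by the largest of itself and the strings received.

**Protocol 2 (ports).** All messages are empty pulses. The protocol is built in four layers.

*Frames.* Frame $f$ consists of the two instants $2f\tau$ and $(2f+1)\tau$. Agent $i$ holds a flag $b_i\in\{0,1\}$. It pulses at the first instant if $b_i=0$ and at the second if $b_i=1$. At the end of the frame it sets $b_i=1$ if some open port was silent at the first instant, or if some pulse arrived at the second.

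*Polls.* A poll of length $D$ consists of $D-1$ such frames and one idle frame, in which there are no pulses or updates.

*Elections.* An election of type $(k,D)$ consists of $k$ polls of length $D$. Each agent records its flag at the end of each poll, forming a word of length $k$. It starts a poll with $b_i=1$ exactly when the word recorded so far, followed by $1$, is a prefix of $\kappa_i$.

*Stages.* Stage $s=1,2,\dots$ consists of the elections of types $(4^{s-j},2^j)$ for $j=1,\dots,s$. They give agent $i$ words $\omega_1,\dots,\omega_s$. The agent takes the least $j$ such that $\omega_l$ is a prefix of $\omega_j$ for all $l\ge j$. It then sets $\sigma_i$ equal to $\kappa_i$ with its initial bits overwritten by $\omega_j$.

**Protocol 3 (identities, undirected networks, any $h>0$).** Agent $i$ keeps the set of agents to which it has sent its current string. It broadcasts $\sigma_i$ as soon as a current neighbor is outside this set, $\sigma_i$ is not the zero string, and time $h$ has passed since its last broadcast, if any. On receiving a larger string, it adopts that string and empties the set.

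**Remark 1.** Protocol 1 is classical flooding [16], and Protocol 3 adapts the rule of [13]. Their messages amount to one vector in $\mathbf R^n$. In Protocol 2, bitwise election by pulses is known from beeping networks [17], the use of silence as information is studied in [18], and the choice of $j$ follows Lepskii's adaptation principle [19]. Tracking a locally generated reference, as in (3), follows [7].

Put $L=\lceil T/\tau\rceil+1$.

**Lemma 1.** Under Assumption 2, the union of the graphs at any $L$ consecutive multiples of $\tau$ is strongly connected.

*Proof.* A link present at a time $t\in[r\tau,r\tau+T)$ is present on a half-open interval of length $\tau$ containing $t$. That interval contains a multiple of $\tau$ at distance less than $\tau$ from $t$. This multiple is one of $r\tau,\dots,(r+L-1)\tau$. ∎

**Lemma 2.** Let Assumption 2 hold, and let the $\kappa_i$ be arbitrary strings, not all zero.

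(a) Protocol 1 has MIET $\tau$. All $\sigma_i$ equal $\kappa^*$ after $(N-1)L$ broadcasts per agent.

(b) Protocol 2 has MIET $2\tau$. There is $c=c(N,T,\tau)>0$ such that, for all large $t$, every $\sigma_i(t)$ agrees with $\kappa^*$ in at least $ct$ initial places.

(c) On undirected networks, Protocol 3 has MIET $h$ and makes all $\sigma_i$ equal to $\kappa^*$ in finite time. It uses at most $N^2(N-1)$ broadcasts over all time, and at most $N(N-1)$ if only one $\kappa_i$ is nonzero.

*Proof.* (a) By Lemma 1, the set of agents holding $\kappa^*$ grows within any $L$ consecutive broadcast instants, until it contains all agents.

(b) Within a poll, a flag can change only from $0$ to $1$, so successive pulses are $2\tau$ or $3\tau$ apart. The idle frame separates pulses of different polls by at least $3\tau$. This gives the MIET.

At either instant of an active frame, a link $(j,i)$ causes $i$ to set its flag exactly when $b_j=1$. Hence, if all flags start at $0$, they remain $0$. Otherwise, by Lemma 1, the set of agents with flag $1$ grows within any $L$ active frames until it is complete. A poll of length $D\ge D^*:=(N-1)L+1$ therefore gives every agent the logical OR of the initial flags.

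Consider an election with $D\ge D^*$, and suppose all agents have recorded the first $l-1$ bits of $\kappa^*$. If bit $l$ of $\kappa^*$ is $1$, an owner of $\kappa^*$ raises its flag. If it is $0$, no agent does, by the maximality of $\kappa^*$. By induction, all agents record a prefix of $\kappa^*$.

Fix $j_0$ with $2^{j_0}\ge D^*$, and let $s\ge j_0$. The words $\omega_{j_0},\dots,\omega_s$ are prefixes of $\kappa^*$, so every agent selects some $j\le j_0$. By the selection rule, $\omega_{j_0}$ is a prefix of the selected word. Thus $\sigma_i$ has at least $4^{s-j_0}$ correct initial bits throughout stage $s+1$.

Stage $s$ contains $\sum_{j=1}^s4^{s-j}2^j<4^s$ frames. During stage $s+1$ we therefore have $t<2\tau\sum_{r=1}^{s+1}4^r<11\tau4^s$. The claim follows with $c=1/(11\tau4^{j_0})$.

(c) The MIET holds by construction. An agent holds only strings from among the $\kappa_i$, in increasing order, and broadcasts each nonzero one at most $N-1$ times. This gives the counts.

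Suppose that some agent lacks $\kappa^*$ once all broadcasts have ended. At some time more than $h$ later, a link joins a holder $i$ of $\kappa^*$ to a non-holder $j$. Agent $i$ has never sent $\kappa^*$ to $j$, so it broadcasts again, a contradiction. ∎

### C. Networks That Defeat Slower Protocols

We now fix an arbitrary protocol and build a network against it. Since the protocol is deterministic, each construction can be carried out in advance and yields an ordinary switching signal, which depends on the initial states. The constructions use only the fact that an agent's state is determined by its initial state and its own input.

**Lemma 3.** Let $h>\tau$, $N=3$, and $T=18\tau$. For any protocol with MIET $h$ and no link information, and any initial states, there is an undirected network on which agents 2 and 3 never receive a message. It satisfies Assumption 2 and has a common dwell time.

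*Proof.* We may decrease $h$, so assume $h\le2\tau$. Divide time into periods of length $6\tau$, assigned alternately to $j=2$ and $j=3$. In a period $[t_0,t_0+6\tau)$, the only link will be $\{1,j\}$, present once for time $\tau$. To place it, consider how the period would run with no links, and let $I=[t_0+\tau,t_0+4\tau)$.

If agent 1 broadcasts at some $b\in I$, place the link on $[b+h-\tau,b+h)$. This interval starts after $b$, and agent 1 cannot broadcast during it.

Otherwise, agent 1 is silent on $I$. Agent $j$ is silent on some half-open subinterval of $I$ of length $\tau$. Indeed, either $[t_0+\tau,t_0+2\tau)$ serves, or $j$ broadcasts at some $b$ in it and $[b+h-\tau,b+h)$ serves. Place the link there. Neither agent notices it, so both remain silent.

In both cases $j$ hears nothing, and the link lies in $[t_0+\tau,t_0+6\tau)$. The network thus has a common dwell time. Every interval of length $18\tau$ contains two consecutive periods, so its union graph is connected. ∎

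With ports, agents notice new links and can answer them. Links on which nothing passes, as used in [14], [15], must then also be hidden among decoys.

Call the intervals $[s\tau,(s+1)\tau)$ *slots*. A *group* is a nonempty set of agents whose size is a multiple of four. We run a group in isolation by giving it a perfect matching in each slot, with no link kept from the preceding slot. Two kinds of slots are used, and all arbitrary choices are made by fixed rules.

*Sorted slots.* For each agent $i$ of the group, suppose that at the start of the slot its old port, if any, closes and one new port opens. Let $\theta_i$ be the time of its first broadcast in the slot if no message arrives, with $\theta_i=\infty$ if there is none.

Sort the agents by increasing $\theta_i$ and cut the list into blocks of four. In each block, choose a perfect matching that repeats no link of the preceding slot. This is possible because the preceding graph is a matching, and so meets at most one of the three perfect matchings of a block.

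The slot is *quiet* for the group if all four agents of the last block have $\theta_i=\infty$, and *busy* otherwise. In a busy slot, the smallest $\theta_i$ in each block is finite. No agent of that block hears anything earlier, so some agent of the block broadcasts at that time.

*Closing slots.* After the matching $\{i_1,i_2\},\dots,\{i_{m-1},i_m\}$, use $\{i_2,i_3\},\dots,\{i_m,i_1\}$. Together, the two matchings form a cycle through the whole group.

**Lemma 4.** Let $d\in\{1,2\}$, $h>d\tau$, and $J=\lceil\tau/(h-d\tau)\rceil$. Let a group of at least $4^{J+1}$ agents run a protocol with ports and MIET $h$. If the slots $s,s+d,\dots,s+Jd$ are sorted, at least one of them is quiet.

*Proof.* Suppose that all are busy, and put $\eta=h-d\tau$. We claim that, for $l=0,\dots,J$, at least $4^{J+1-l}$ agents satisfy
$$\theta_i\ge(s+ld)\tau+l\eta\quad\text{in slot } s+ld. \tag{4}$$

This is clear for $l=0$. If it holds for some $l<J$, then all agents in the last $4^{J-l}$ blocks satisfy (4). Since the slot is busy, each of these blocks contains an agent that broadcasts no earlier than the right side of (4). That agent cannot broadcast again before
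$$(s+ld)\tau+l\eta+h=(s+(l+1)d)\tau+(l+1)\eta.$$
This proves the claim for $l+1$.

For $l=J$, the bound (4) is at or beyond the end of the slot, because $J\eta\ge\tau$. Hence four agents have $\theta_i=\infty$ and the slot is quiet, a contradiction. ∎

Suppose that a sorted slot is quiet for two disjoint groups. Take links $\{p,p'\}$ and $\{q,q'\}$ from their respective last blocks, and replace them during this slot by $\{p,q\}$ and $\{p',q'\}$. We call such a replacement an *exchange*.

If the adjacent slots have no links between the groups, each of the four agents still sees one port open at the start of the slot and close at its end. None of them broadcasts unless it first hears something, so none broadcasts. Thus **an exchange between the last blocks of a slot that is quiet for both groups changes no history**.

**Lemma 5.** Let $h>2\tau$, $J=\lceil\tau/(h-2\tau)\rceil$, $N=2\cdot4^{J+1}$, and $T=(4J+4)\tau$. Let $\mathcal P$ and $\mathcal Q$ be the first and second halves of the agents. For any protocol with ports and MIET $h$, one can assign an undirected network to each initial condition so that the histories in each half depend only on the initial states in that half. These networks satisfy Assumption 2 and have a common dwell time.

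*Proof.* First run both halves in isolation, in windows of $2J+1$ sorted slots followed by one closing slot. Their histories then have the required dependence.

We show that each window has a sorted slot that is quiet for both halves. By Lemma 4 with $d=1$, neither half has two consecutive busy slots. If every sorted slot were busy for some half, the halves would therefore have to alternate. One of them would be busy at positions $0,2,\dots,2J$ of the window, contrary to Lemma 4 with $d=2$.

Make an exchange in one such slot of each window. Closing slots separate the exchanges, so no history changes. In each window, each half loses at most one link of its cycle, and the exchange joins the halves. The union graph of every window is thus connected, and every interval of length $T$ contains a window. All switches occur at multiples of $\tau$. ∎

**Lemma 6.** Let $h>2\tau$, let $W$ be a positive integer with $2\lceil W\tau/h\rceil<W$, and let $N=2$ and $T=3W\tau$. Fix two possible initial states for each agent. For any protocol with identities and MIET $h$, there is one directed network on which no message is delivered for any of the four initial conditions. It satisfies Assumption 2 and has a common dwell time.

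*Proof.* The agents take turns as sender, for periods of $W$ slots. During its period, the sender has no incoming link and cannot sense outgoing ones. By induction it has received no message, so its broadcast times in the period are determined by its initial state and the network already built. For each of its two initial states, it broadcasts at most $\lceil W\tau/h\rceil$ times. Some slot is therefore free of broadcasts for both. Place its outgoing link in that slot. Every interval of length $T$ contains two consecutive periods. ∎

### D. The Exact Limit

**Theorem 1.** Let Assumption 1 hold. Fix the link information and the class of networks, undirected or directed, and take $h^*$ from the column $\alpha=0$ of Table I.

(i) For every finite $h\le h^*$, a completely distributed protocol with MIET $h$ solves Problem 1 on every network of the class that satisfies Assumption 2, whatever $N$ and $T$ are. All states converge exponentially to the free motion of one of the agents.

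(ii) For every $h>h^*$, there are $N$ and $T$ for which no deterministic protocol with MIET $h$ solves Problem 1 on all such networks. This remains true if the protocol knows $N$ and $T$ and the networks have a common dwell time.

*Proof.* (i) Use Protocol 1, 2, or 3 according as $h^*$ is $\tau$, $2\tau$, or $\infty$. An agent with identities can simulate ports. The vector $v^*=\operatorname{dec}\kappa^*$ is one of the initial states. By Lemma 2 and (2), $v_i-v^*$ vanishes in finite time or decays exponentially. The error $\delta_i=x_i-e^{At}v^*$ satisfies
$$\dot\delta_i=(A+BG)\delta_i-BGe^{At}(v_i-v^*).$$
Since $e^{At}$ grows at most polynomially, $\delta_i\to0$ exponentially. Both requirements of Problem 1 follow.

(ii) Use Lemma 3 with $\mathcal P=\{2\}$ and $\mathcal Q=\{3\}$ when there is no link information. Use Lemma 5 for ports. Use Lemma 6 with $\mathcal P=\{1\}$ and $\mathcal Q=\{2\}$ for identities on directed networks.

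Choose $a$ with $e^{At}a\not\to0$. Consider three initial conditions: all states equal to $a$; all states equal to $0$; and $a$ on $\mathcal P$ with $0$ elsewhere. Run each on the network supplied by the lemma.

An agent $p\in\mathcal P$ has the same history in the first and third executions. An agent $q\in\mathcal Q$ has the same history in the second and third. If Problem 1 were solved, the third execution would have $x_p-e^{At}a\to0$, $x_q\to0$, and $x_p-x_q\to0$. This is impossible. ∎

**Remark 2.** The protocol of [12] can be run with ports alone. By Theorem 1, no redesign of its controller or triggering function that uses the same information can guarantee an MIET above $2\tau$. In particular, no such protocol with a fixed MIET works for all dwell times. Protocol 3 shows that recognizing neighbors removes the obstruction on undirected networks, and it does not use $\tau$.

**Remark 3.** Determinism is essential in part (ii). In Protocol 1, let each agent broadcast with probability $1/2$ at every multiple of $\tau$ at which the MIET permits. On a network independent of these choices, Lemma 1 shows that the holders of $\kappa^*$ gain a member within a bounded time with probability bounded away from zero. Consensus then follows almost surely for any $h$. Theorem 3 shows that a communication cost remains.

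## III. Output Consensus of Heterogeneous Multi-Agent Systems

### A. Problem Formulation

Agent 1 is now a leader with state $w\in\mathbf R^n$, and the other agents are followers:
$$\dot w=Sw,\qquad \dot x_i=A_ix_i+B_iu_i+E_iw,\qquad y_i=C_ix_i+F_iw,\quad i=2,\dots,N. \tag{5}$$
Networks and protocols are as before, and the MIET also applies to the leader.

**Problem 2.** For a given matrix $R$, ensure that $y_i-Rw\to0$ for all followers and all initial states.

**Assumption 3.** We have $\alpha(S)\ge0$, each pair $(A_i,B_i)$ is stabilizable, and there are matrices $\Pi_i,U_i$ with
$$\Pi_iS=A_i\Pi_i+B_iU_i+E_i,\qquad R=C_i\Pi_i+F_i. \tag{6}$$

Stabilizability and (6) are the usual conditions [8], [12]. The next assumption is used only for impossibility. It says that the followers need the leader's nondecaying modes and can learn them only through the network.

**Assumption 4.** The pair $(R,S)$ is detectable, and $E_i=0$, $F_i=0$ for all followers.

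### B. Information Available About the Exogenous Signal

**Lemma 7.** Let $h>\tau$ and all $E_i=0$. Consider either directed networks with identities or undirected networks with ports. There are integers $N$, $M$, and $W_0$, depending only on the case and on $h/\tau$, with the following property.

Fix an integer $W\ge W_0$, a protocol with MIET $h$, and the followers' initial states. One can assign to each $w(0)$ a network satisfying Assumption 2 with $T=2W\tau$ so that, for every $k$, the history of agent $N$ on $[0,kW\tau)$ takes at most $M^k$ values as $w(0)$ varies. In the directed case, the networks have a common dwell time.

*Proof.* We use windows of $W$ slots, each with a strongly connected union graph.

*Directed case.* Take $N=2$, choose $M$ with $\lceil M\tau/h\rceil<M$, and put $W_0=M+1$. The leader has no incoming link during the first $M$ slots of a window, and is silent in one of them. Place $(1,2)$ in that slot, and place $(2,1)$ in slot $M+1$. The follower receives no message, so its history is determined by the sequence of chosen slots.

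*Undirected case.* We may assume $h\le2\tau$. Put $\eta=h-\tau$, $J=\lceil\tau/\eta\rceil$, and $W_0=J+4$. Let $\mathcal P=\{1,2,3,4\}$, and let $\mathcal Q$ consist of $4^{J+1}$ further agents, the last being $N$.

A window starting at $t_0$ has $J+1$ sorted slots, one closing slot, and then slots without matchings. Determine how both groups would run through the window in isolation, starting from their current histories. This fixes the matchings. Those of $\mathcal Q$ depend only on the histories in $\mathcal Q$.

Suppose first that no agent of $\mathcal P$ broadcasts in the sorted slots. All these slots are then quiet for $\mathcal P$, and by Lemma 4 with $d=1$, one is also quiet for $\mathcal Q$. An exchange there connects the groups and changes no history.

Suppose instead that some $p\in\mathcal P$ broadcasts at a time $b$ in the sorted slots. Let $g$ be the first time of the form $t_0+l\eta$, with $l$ an integer, that exceeds $b$. Then $1\le l\le J(J+1)$. Keep the matchings and add the link $\{p,N\}$ on $[g,g+\tau)$, numbering its ports last in case of a tie.

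This link connects the groups. Since $b<g$ and $g+\tau\le b+h$, agent $p$ cannot broadcast while it is present, and it ends before the last slot of the window. No message reaches $\mathcal Q$ from outside. The evolution of $\mathcal Q$ in the window is therefore determined by its earlier histories and by $l$.

Each window thus has at most $M=J(J+1)+1$ possible effects on $\mathcal Q$. ∎

### C. Distributed Control Inputs and the Exact Limit

Run a protocol of Section II-B with $\kappa_1=\kappa(w(0))$ and with the zero string at every follower. Since $\kappa_1$ begins with a one, $\kappa^*=\kappa_1$. Follower $i$ uses the standard feedforward controller [8]
$$u_i=K_ix_i+(U_i-K_i\Pi_i)w_i,\qquad w_i=e^{St}\operatorname{dec}\sigma_i, \tag{7}$$
where $A_i+B_iK_i$ is Hurwitz.

**Theorem 2.** Let Assumption 3 hold. Fix the link information and the class of networks, and take $h^*$ from Table I with $\alpha=\alpha(S)$.

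(i) For every finite $h\le h^*$, a completely distributed protocol with MIET $h$ solves Problem 2, with exponential convergence, on every network of the class that satisfies Assumption 2.

(ii) Let Assumption 4 also hold. For every $h>h^*$, there are $N$ and $T$ for which no deterministic protocol with MIET $h$ solves Problem 2 on all such networks, even if it knows $N$ and $T$. Networks with a common dwell time suffice, except possibly for ports on undirected networks with $\alpha>0$.

*Proof.* (i) Choose the protocol as in Theorem 1. Protocols 1 and 3 give $w_i=w$ after a finite time. Protocol 2 is used only when $\alpha=0$, and then Lemma 2 and (2) give $w_i-w\to0$ exponentially. By (5)–(7), the error $\phi_i=x_i-\Pi_iw$ satisfies
$$\dot\phi_i=(A_i+B_iK_i)\phi_i+B_i(U_i-K_i\Pi_i)(w_i-w).$$
Hence $y_i-Rw=C_i\phi_i\to0$ exponentially.

(ii) Fix the followers' initial states. By Assumption 4, $y_N$ is determined by the history of agent $N$.

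Let $z$ be an eigenvector of $S$ whose eigenvalue has real part $\alpha$ and imaginary part $\beta\ge0$. Detectability gives $Rz\ne0$, so we may scale $z$ to make $a=\operatorname{Re}z$ satisfy $Ra\ne0$. Put $t_l=2\pi l/\beta$ if $\beta>0$, and $t_l=l$ otherwise. Then
$$Re^{St_l}a=e^{\alpha t_l}Ra. \tag{8}$$

Lemma 3, 5, or 6 gives agent $N$ the same history for $w(0)=a$ as for $w(0)=0$. By (8), its output cannot track both references. This covers $h>\tau$ without link information, and $h>2\tau$ in the two middle rows of Table I.

It remains to treat the middle rows with $\alpha>0$ and $h>\tau$. We use the counting argument of data-rate theory [20]. In Lemma 7, choose $W\ge W_0$ with $\alpha W\tau>\ln M$, and let $w(0)=\rho a$ with $\rho\in\mathbf R$. Let $Z_l$ be the set of $\rho$ for which
$$\|y_N(t_l)-\rho e^{\alpha t_l}Ra\|\le1$$
on the assigned network. The vector $y_N(t_l)$ takes at most $M^{1+t_l/(W\tau)}$ values. Hence $Z_l$ has outer measure at most
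$$\frac{2M^{1+t_l/(W\tau)}e^{-\alpha t_l}}{\|Ra\|},$$
which tends to zero. Every set $\bigcap_{l\ge l_0}Z_l$ is therefore null. If Problem 2 were solved, these countably many sets would cover $\mathbf R$, a contradiction. ∎

**Remark 4.** The requirement in [12] that $S$ have no eigenvalue with positive real part thus marks a real boundary. Under Assumptions 2–4, sensing ports doubles the achievable MIET exactly when that requirement holds.

**Remark 5.** The error bound of Protocol 2 is not linear in the initial state, and in the setting of Theorem 2(ii) this is unavoidable. In the cases of Lemma 7, $y_N(t)$ takes finitely many values for each $t$. Letting $\rho\to\infty$ and using (8) rules out any bound $\|y_N-Rw\|\le Ce^{-\lambda t}(1+\|w(0)\|)$, with $\lambda>0$, that is uniform over $w(0)$ and the networks. For guarantees of this type, the limit in the middle rows is $\tau$ even when $\alpha=0$.

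## IV. The Number of Broadcasts

We now drop the MIET and count the broadcasts needed for one agent's initial state to affect the others. The agents are those of (1), or those of (5) with all $E_i=0$. A *randomized* protocol is a deterministic protocol depending measurably on a random seed.

**Theorem 3.** Let $N$ be a multiple of $8$, and let $T=2W\tau$ with an integer $W\ge2$. Fix a protocol with ports and two initial conditions that differ only at agent 1. All networks below are undirected, satisfy Assumption 2, and have a common dwell time.

(i) If the protocol is deterministic, there are two networks, one for each initial condition, and a time $t^*\le\infty$ such that some agent has the same history on $[0,t^*)$ in both executions. If $t^*<\infty$, one of the executions contains at least
$$\frac{(W-1)N^2}{128}\ge\frac{N^2T}{512\,\tau} \tag{9}$$
broadcasts before $t^*$.

(ii) If the protocol is randomized, run both executions with the same seed. There is one network, independent of the seed, on which the following holds with probability at least $1/2$. Half of the agents have the same histories in both executions until these together contain $(W-1)N/8$ broadcasts, and forever if they never do.

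*Proof.* (i) Start with $\mathcal P=\{1,2,3,4\}$, and let $\mathcal Q$ contain the other agents. We maintain the invariant that the histories in $\mathcal Q$, and the links inside $\mathcal Q$ in the latest closing slot, agree in the two executions. Each window has $W-1$ sorted slots and a closing slot. Determine how the groups would run through it in isolation.

If each execution has a slot that is quiet for both groups, make an exchange there. This connects the window and preserves the invariant.

Otherwise, call the window *costly*. In one execution, every sorted slot is busy for some group. A busy slot has a broadcast in each block of that group, so these slots contain at least $(W-1)\min\{|\mathcal P|,|\mathcal Q|\}/4$ broadcasts.

In a costly window, leave the sorted slots unchanged in both executions. In the closing slot, exchange a link of $\mathcal P$ with a link $\{q,q'\}$ of $\mathcal Q$, using the same $\{q,q'\}$ in both. This connects the window. It affects no other agent of $\mathcal Q$ during that slot, since each agent has only one neighbor. Then move $q$, $q'$, and two more agents from $\mathcal Q$ to $\mathcal P$. The invariant holds again, and no link of the closing slot joins the new groups.

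If $\mathcal Q$ never becomes empty, take $t^*=\infty$. Otherwise, let $t^*$ be the start of the closing slot of the last costly window, and use the complete graph after that window. Before $t^*$, the two executions together contain at least
$$(W-1)\sum_{j=1}^{N/4-1}\min\{j,\,N/4-j\}=\frac{(W-1)N^2}{64}$$
broadcasts. One of them contains at least half of these.

(ii) Split the agents into two halves. Arrange each half in a cycle whose two perfect matchings alternate from slot to slot. Call the two executions on this disconnected network the *references*. The half without agent 1 has the same histories in both.

In each window of $W$ slots, choose uniformly one of the first $W-1$ slots and one current link in each half, and exchange these links. Every resulting network has the required properties, and the ports seen by each agent are unchanged.

Fix the seed. List the broadcasts of the two references together, in order of time and step. A given broadcast is made on an exchanged link with probability at most $4/((W-1)N)$. With probability at least $1/2$, this happens to none of the first $(W-1)N/8$ broadcasts. The actual executions then reproduce the references through these broadcasts. Averaging over the seed and applying Fubini's theorem gives a fixed network with the stated property. ∎

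**Remark 6.** Suppose that a protocol solves Problem 2 under Assumptions 3 and 4, and take the leader states $a$ and $0$ from the proof of Theorem 2. Then $t^*$ must be finite. The protocol therefore spends (9) broadcasts before the last follower can tell these two states apart. Protocol 1 gives every follower the exact leader state within $N(N-1)(T/\tau+1)$ broadcasts. Periodic sampling is thus optimal for this count up to an absolute constant.

The bound (9) also applies to the homogeneous protocol of [12] when $\alpha(A)=0$. Its limit is the free motion of the average initial state, which depends on agent 1. With identities on undirected networks, by contrast, Protocol 3 solves Problem 2 with at most $N(N-1)$ broadcasts, however large $T/\tau$ is.

## V. Examples

**Example 1.** Take the oscillators and dwell time used in [12]:
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad G=\begin{bmatrix}0&-1\end{bmatrix},\qquad \tau=0.5\text{ s}.$$
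Protocol 2 achieves consensus with an MIET of $1$ s for every $N$ and $T$.

To see the role of silence, suppose that agent 1 has flag $1$ and is linked to agent 2 only on $[0,0.5)$. Its pulse at $0.5$ s is lost. Agent 2 nevertheless sees a silent open port at time $0$ and raises its flag.

For an MIET of $1.5$ s, Lemma 5 applies with $J=1$. Every deterministic protocol with ports then fails on some network with $32$ agents and $T=4$ s.

**Example 2.** Keep $\tau=0.5$ s, and let
$$S=\begin{bmatrix}\varepsilon&1\\-1&\varepsilon\end{bmatrix},\qquad R=\begin{bmatrix}1&0\end{bmatrix},\qquad \dot x_i=-ix_i+u_i,\qquad y_i=x_i.$$
For $\varepsilon\ge0$, Assumptions 3 and 4 hold with $\Pi_i=R$ and $U_i=R(S+iI)$, where $i$ is the agent index. With ports, the limit is $1$ s for $\varepsilon=0$ and $0.5$ s for every $\varepsilon>0$.

For $h=1$ s, the undirected case of Lemma 7 has $J=1$, $M=3$, and $N=20$. If $\varepsilon=0.1$, then $W=22$ gives $\varepsilon W\tau=1.1>\ln3$. Tracking therefore cannot be guaranteed for $T=22$ s.

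## VI. Conclusion

We have determined the largest minimum inter-event time with which deterministic protocols can guarantee state consensus or leader tracking on jointly connected networks. It is set by the lifetime of the links, by what the agents sense about them, and, in the tracking problem, by whether the leader is exponentially unstable.

The protocols that attain the limits select one initial state rather than the average, and they rely on exact clocks and models. Their robustness has not been studied here. For an unstable leader with ports on undirected networks that have a common dwell time, our results place the limit only in $[\tau,2\tau]$. It also remains open whether randomization can reduce the factor $N^2$ in (9).

## References

[1] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

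[2] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[3] J. Berneburg and C. Nowzari, "Robust dynamic event-triggered coordination with a designable minimum interevent time," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] S. Zheng, P. Shi, R. K. Agarwal, and C. P. Lim, "Periodic event-triggered output regulation for linear multi-agent systems," arXiv:2003.03560.

[5] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[6] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

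[8] Y. Su and J. Huang, "Cooperative output regulation with application to multi-agent consensus under switching network," *IEEE Trans. Syst., Man, Cybern. B*, vol. 42, 2012.

[9] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975.

[10] S. S. Kia, J. Cortés, and S. Martínez, "Distributed event-triggered communication for dynamic average consensus in networked systems," *Automatica*, vol. 59, 2015.

[11] W. Hu, L. Liu, and G. Feng, "Event-triggered cooperative output regulation of linear multi-agent systems under jointly connected topologies," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[12] B. Cheng, X. Wang, and Z. Li, "Event-triggered consensus of homogeneous and heterogeneous multi-agent systems with jointly connected switching topologies," arXiv:2003.11216.

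[13] A. Casteigts, P. Flocchini, B. Mans, and N. Santoro, "Shortest, fastest, and foremost broadcast in dynamic networks," arXiv:1210.3277.

[14] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, "On the complexity of information spreading in dynamic networks," in *Proc. SODA*, 2013.

[15] M. Ahmadi, F. Kuhn, S. Kutten, A. R. Molla, and G. Pandurangan, "The communication cost of information spreading in dynamic networks," arXiv:1806.09847.

[16] N. A. Lynch, *Distributed Algorithms*. Morgan Kaufmann, 1996.

[17] K.-T. Förster, J. Seidel, and R. Wattenhofer, "Deterministic leader election in multi-hop beeping networks," in *Proc. DISC*, 2014.

[18] G. Goren and Y. Moses, "Silence," *J. ACM*, vol. 67, 2020.

[19] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1991.

[20] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.
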